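# Kalman-Optimal Tracking by a Bank of LMS Filters with Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—For small gains, the least mean square (LMS) algorithm with momentum is known to behave like plain LMS with a rescaled scalar gain. We prove that a small bank of such filters can instead reproduce LMS with a matrix gain, which may be a general analytic function of the unknown regressor covariance. As a consequence, for every isotropic ARIMA model of a sufficiently slow parameter drift, the bank attains the tracking error of the Kalman filter up to a factor arbitrarily close to one. In dimension $p$ and with eigenvalue spread $\kappa$, it needs $O(p\log^2\kappa\,\log\log\kappa)$ memory and operations per sample, in place of order $p^2$. The bounds are non-asymptotic and allow mixing regressors. We also show that the bank cannot be replaced by a single filter: for an integrated random walk, a single filter loses a power of $\kappa$, however many momentum terms it has.**

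***Index Terms*—least mean square methods, momentum, tracking, Kalman filtering, recursive estimation**

## I. Introduction

The main reason for running the LMS algorithm with a fixed gain is to track a moving parameter. Its weakness in this task is its sensitivity to the eigenvalues of the regressor covariance $R$. Suppose that the parameter performs a slow random walk in $\mathbb R^p$ with step covariance $\varepsilon^2I$, and that the noise variance is $\sigma^2$. Optimally tuned LMS then has excess mean-square error about $\varepsilon\sigma\sqrt{p\operatorname{tr}R}$ [1], while the Kalman filter achieves about $\varepsilon\sigma\operatorname{tr}R^{1/2}$. For eigenvalues $i^{-2}$ the ratio is of order $\sqrt p/\log p$.

In deterministic optimization, Polyak's *momentum* [2] is the standard inexpensive remedy for eigenvalue spread. For stochastic gradients, K. Yuan, B. Ying and A. H. Sayed [3] showed that it amounts to a rescaling of the gain. L. Gerencsér, B. Cs. Csáji and S. Sabanis [4], whose paper is our starting point, considered dependent signals and coupled the gain $\mu$ to the momentum parameter $\gamma$ by $\mu=c(1-\gamma)^2$. They found that the choice of $c$ only trades rate against covariance. Tracking bounds for momentum LMS with non-stationary regressors were recently given in [5].

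Optimal tracking calls for *matrix* gains that depend on $R$. For smoother drifts it also calls for multistep recursions, see [6], [7]. For an unstructured $R$ these methods, like the Kalman filter, cost order $p^2$ per sample. Cheaper substitutes include combinations of adaptive filters [8] and approximations of the Kalman filter [9]. We know of no earlier method of near-linear cost that is proved to attain the optimal tracking error uniformly over $R$.

Several of our tools have been used for a fixed parameter. Acceleration under least squares gradient noise was established in [10]. Aggregating momentum terms with geometrically spaced damping was proposed in [11], and D. Yarotsky [12] analyzed such filters in the frequency domain. Lemma 1 below is in that spirit. Computing matrix functions from resolvents, or from ridge regressions, is also an established idea [13], [14]. Our interpolation nodes are of Newman's type [15].

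The purpose of this paper is to show that momentum filters can replace matrix gains inside an adaptive loop, with no loss in the leading constant. The equivalence is Theorem 2, and it holds for arbitrary parameter motion. Theorem 3 deduces optimality for ARIMA drifts of any order. Theorem 4 shows that one error signal per sample does not suffice for a time-invariant scalar-gain method.

## II. Preliminaries

We observe $x_n\in\mathbb R^p$ and

$$y_n=x_n^{\mathrm T}\theta_n^*+v_n,\qquad n\ge0. \tag{1}$$

All sequences are zero for $n<0$, and $z$ denotes the forward shift. On the unit circle we write $\Omega=|z-1|$, and $\|\cdot\|_t$ is the $L^t$ norm for normalized arc length. The letter $C$ denotes absolute constants.

**[C0]** $\mathbb E[x_nx_n^{\mathrm T}]=R$ for all $n\ge 0$, where $\kappa^{-1}I\preceq R\preceq I$ and $\kappa\ge2$.

Our algorithm uses $\kappa$, but not $R$. Let $r_1,\dots,r_p$ be the eigenvalues of $R$, and put

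$$s:=\max\{1,\operatorname{tr}R^{1/2}\},\qquad \tilde x_n:=R^{-1/2}x_n .$$

**[C1]** The processes $(x_n)$, $(v_n)$, $(\theta_n^*)$ are mutually independent and have finite second moments. The $v_n$ are uncorrelated, with mean zero and variance $\sigma^2>0$.

**[C2]** Let $\mathcal F_n=\sigma(x_i:i\le n)$. There are an integer $\tau\ge1$ and constants $\beta,\psi$ such that, almost surely, for all $n\ge0$ and all unit vectors $\xi$,

$$\mathbb E[(\xi^{\mathrm T}\tilde x_n)^4\mid\mathcal F_{n-\tau}]\le\beta,\qquad \big\|\mathbb E[\tilde x_n\tilde x_n^{\mathrm T}\mid\mathcal F_{n-\tau}]-I\big\|\le\psi .$$

If $\tau>1$, we also assume $|\tilde x_n|^2\le D$. If $\tau=1$, we set $D=0$.

Independent zero-mean Gaussian regressors satisfy C2 with $\tau=1$, $\beta=3$, $\psi=0$. Bounded $\phi$-mixing regressors satisfy it with $\beta$ fixed and $\psi\to0$ as $\tau\to\infty$.

Fix a horizon $N$. For a random sequence $X$ and an estimator sequence $\theta$, define

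$$[\![X]\!]^2:=\frac1N\sum_{n=0}^{N-1}\mathbb E|X_n|^2,\qquad \mathcal E_N(\theta):=[\![R^{1/2}(\theta-\theta^*)]\!]^2. \tag{2}$$

Thus $\mathcal E_N$ is the time average of the excess mean-square error on an independent test regressor.

For the comparison with the Kalman filter we need a model of the drift.

**[C3]** $A(z)\theta^*=G(z)w$, where $(w_n)_{n\ge0}$ is white with covariance $I$. Here $A$ and $G\neq0$ are coprime real polynomials, $A$ is monic of degree $d>\deg G$, and the zeros of $A$ lie in $\{|z|<1\}\cup\{1\}$. We fix a number $\nu>0$ such that, on the unit circle,

$$f:=\frac{|G|^2}{\sigma^2|A|^2}\le\kappa\max\Big\{\frac{\nu^2}{\kappa\Omega^2},\Big(\frac{\nu^2}{\kappa\Omega^2}\Big)^d\Big\}. \tag{3}$$

Such a $\nu$ always exists, and it measures the speed of the drift. If the increments of $\theta^*$ have spectral density at most $\varepsilon^2$, we may take $\nu=\varepsilon/\sigma$. Under C3 let

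$$g(r):=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+rf(e^{i\varphi})\big)\,d\varphi,\qquad \mathcal E^*:=\sigma^2\sum_{i=1}^p\big(e^{g(r_i)}-1\big). \tag{4}$$

For $r>0$ let $P_r$ be the monic polynomial of degree $d$, with zeros in $|z|<1$, such that on the unit circle

$$|A|^2+r|G|^2/\sigma^2=e^{g(r)}|P_r|^2. \tag{5}$$

We use a standard fact [17]. If one coordinate of $\sqrt r\,\theta^*$ is observed in white noise of variance $\sigma^2$, the innovation variance of the Kalman filter converges to $\sigma^2e^{g(r)}$.

The following benchmark is a form of the posterior Cramér–Rao bound [16].

**Theorem 1.** *Assume C0, C1 and C3, with Gaussian $(v_n)$ and $(w_n)$. If $\theta_n$ is any function of the regressors and of $y_0,\dots,y_{n-1}$, then $\liminf_{N}\mathcal E_N(\theta)\ge\mathcal E^*$.*

*Proof.* Fix $n$ and write $\theta_i^*=L_i\mathbf w$ for $i\le n$, where $\mathbf w=(w_0,\dots,w_{n-1})$. The conditional covariance of $\mathbf w$ given the data is

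$$\Big(I+\sigma^{-2}\sum_{i<n}L_i^{\mathrm T}x_ix_i^{\mathrm T}L_i\Big)^{-1}.$$

Matrix inversion is operator convex, so the expectation of this matrix dominates the same expression with $x_ix_i^{\mathrm T}$ replaced by $R$. The latter corresponds to observing $R^{1/2}\theta_i^*$ in white noise of covariance $\sigma^2I$. In an eigenbasis of $R$ this splits into $p$ scalar problems, whose prediction errors converge to $\sigma^2(e^{g(r_i)}-1)$. □

## III. A Bank of LMS Filters with Momentum

**Matrix gains.** In this section C3 is not assumed. Let $A$ be a real monic polynomial of degree $d$. Let $B_\rho$ be polynomials of degree less than $d$, depending on a parameter $\rho$, and put $P_\rho:=A+B_\rho$. Substituting $R$ for $\rho$ gives the matrix-gain LMS algorithm

$$A(z)\theta=R^{-1}B_R(z)\big[x(y-x^{\mathrm T}\theta)\big]. \tag{6}$$

Its usual small-gain description is the *averaged* recursion, in which $x_nx_n^{\mathrm T}$ is replaced by $R$. Denote the solution of the averaged recursion by $\bar\theta$. Put $\bar X:=R^{1/2}(\bar\theta-\theta^*)$ and $e_n:=\tilde x_nv_n$. In the coordinate of an eigenvalue $r$,

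$$\bar X=-\frac{A}{P_r}\sqrt r\,\theta^*+\frac{B_r}{P_r}\,e. \tag{7}$$

Given $\nu>0$ and a positive function $g$, define a norm on transfer functions by

$$\|V\|_{(r)}:=\max\Big\{\|V\|_\infty,\ \frac{\|(z-1)V\|_\infty}{\nu\sqrt r},\ \frac{\|V\|_{3/2}}{g(r)^{2/3}}\Big\}.$$

The three terms measure peak gain, bandwidth and noise gain. In particular,

$$\|V\|_2^2\le\|V\|_\infty^{1/2}\|V\|_{3/2}^{3/2}\le g(r)\|V\|_{(r)}^2. \tag{8}$$

**[C4]** The coefficients of $B_\rho$ are analytic in a neighborhood of $\{\operatorname{Re}\rho\ge0,\ \rho\ne0\}$, and real for $\rho>0$. There is $M\ge1$ such that, for every $r\in[\kappa^{-1},1]$, the zeros of $P_r$ lie in $|z|<1$, we have $g(r)\le M\nu\sqrt r$, and

$$\|B_\rho/P_r\|_{(r)}\le M(1+|\rho|/r)\qquad(\operatorname{Re}\rho\ge0,\ \rho\ne0). \tag{9}$$

For example, LMS with gain matrix $\alpha R^{-b}$, where $0\le b\le1$ and $0<\alpha\le1/2$, has $A=z-1$ and $B_\rho=\alpha\rho^{1-b}$. Take $g(r)=\alpha r^{1-b}$ and $\nu=\alpha\max\{1,\kappa^{b-1/2}\}$. Since $|P_r|^2=g^2+(1-g)\Omega^2$, condition C4 holds with an absolute $M$. The case $b=1$ is the LMS/Newton method.

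**The algorithm.** Fix $0<\eta\le1/4$, and put $q:=M\eta^{-1}\log_2\kappa$. With absolute constants $c_1,c_2$, set

$$k=\lceil c_1\log q\rceil,\qquad J=k\lceil\log_2\kappa\rceil+1,\qquad \rho_j=2^{-(j-1)/k}\quad(1\le j\le J),$$

$$\mu=\nu^2q^{c_2},\qquad m=\lceil\log_2\sqrt\kappa\,\rceil,\qquad \gamma_l=1-2^l\sqrt{\mu/\kappa}\quad(0\le l\le m).$$

Thus $\mu=\kappa4^{-l}(1-\gamma_l)^2$. This is the scaling of [4], with a geometric range of values of $c$ used simultaneously.

Define real polynomials $F_j$ of degree less than $d$ by the nonsingular Cauchy system

$$\sum_{j=1}^J\frac{\rho_i}{\rho_i+\rho_j}F_j=B_{\rho_i},\qquad 1\le i\le J. \tag{10}$$

The bank consists of $J$ leaky LMS filters with momentum, all driven by the residual of the current estimate:

$$
\begin{aligned}
u_n^{j,l}&=\gamma_lu_{n-1}^{j,l}+\mu\Big[x_n\big(y_n-x_n^{\mathrm T}(\theta_n+h_n^j)\big)-\rho_jh_n^j\Big],\\
h_{n+1}^j&=h_n^j+\sum_{l=0}^mu_n^{j,l},\\
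A(z)\theta&=\sum_{j=1}^JF_j(z)h^j .
\end{aligned}\tag{11}
$$

All coefficients are scalars that do not depend on $R$. The algorithm stores $J(m+2)+d$ vectors and uses $O(pJ(m+d))$ operations per sample.

Write $\bar g:=\sum_ig(r_i)$ and $\delta:=\psi+(\tau-1)D\nu$. For independent regressors $\delta=0$.

**Theorem 2.** *There are absolute constants $c_1,c_2,c_3$ with the following property. Assume C0, C1, C2, C4 and, with $\Lambda:=q^{c_3}$,*

$$\beta\tau\nu s\le\Lambda^{-1},\qquad \delta^2\nu s\le\Lambda^{-1}\bar g. \tag{12}$$

*Then, for every horizon $N$, the estimator (11) satisfies*

$$[\![R^{1/2}(\theta-\bar\theta)]\!]\le5\eta\Big(\sqrt{\mathcal E_N(\bar\theta)}+\sigma\sqrt{\bar g}\Big). \tag{13}$$

We need two lemmas. The first describes one member of the bank. Let

$$K(z):=\sum_{l=0}^m\frac{\mu z}{(z-1)(z-\gamma_l)},\qquad T_a:=\frac{aK}{1+aK}.$$

**Lemma 1.** *Let $8(m+1)\mu\le1$ and $\kappa^{-1}\le a\le2$. Then $T_a$ is stable. With $\Gamma:=Cm^3$, on the unit circle,*

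$$|T_a|\le\frac{\Gamma}{1+\Omega^2/(\mu a)},\qquad |1-T_a|\le\Gamma\min\Big\{1,\frac{\Omega}{\sqrt{\mu a}}\Big\}.$$

This is where momentum matters. The bandwidth of $T_a$ scales as $\sqrt a$, up to logarithms, whereas that of plain LMS scales as $a$. It is the reason why (12) involves $\operatorname{tr}R^{1/2}$ and no further power of $\kappa$.

**Lemma 2.** *Assume C4 and let $c_1$ be large enough. There is a number $1\le Q_1\le q^C$ such that, for all $r\in[\kappa^{-1},1]$, the functions $V_j:=\dfrac{r}{r+\rho_j}\dfrac{F_j}{P_r}$ satisfy*

$$\Big\|\sum_jV_j-\frac{B_r}{P_r}\Big\|_{(r)}\le\eta,\qquad \sum_j\|V_j\|_{(r)}\le Q_1 .$$

The lemmas are proved in Appendices A and B.

*Proof of Theorem 2.* Fix $c_1$ as in Lemma 2. Then fix $c_2$ so that

$$\sqrt\mu\ge\nu(\Gamma Q_1/\eta)^4. \tag{14}$$

Below, $Q$ denotes numbers bounded by $q^C$, with $C$ independent of $c_3$. Since $\beta\ge1$, $s\ge1$ and $\bar g\le M\nu s$, condition (12) gives $\tau\nu\le1/\Lambda$ and $\delta^2\le M/\Lambda$. For large $c_3$ we therefore have $8(m+1)\mu\le1$ and $\tau\sqrt\mu\le1$.

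**The error dynamics.** Put

$$X^0:=R^{1/2}(\theta-\theta^*),\qquad X^j:=R^{1/2}h^j\quad(j\ge1),\qquad \chi_n^j:=(\tilde x_n\tilde x_n^{\mathrm T}-I)X_n^j\quad(j\ge0).$$

These variables have finite second moments, by C2 and induction on $n$. For $j\ge1$ let $e^j:=e-\chi^0-\chi^j$.

We work in the coordinate of an eigenvalue $r$, and define

$$H_j:=\frac{r}{r+\rho_j}T_{r+\rho_j},\qquad U_j:=V_jT_{r+\rho_j},\qquad E:=\sum_jU_j-\frac{B_r}{P_r}.$$

The first two lines of (11) say that $h^j=K[\sqrt r(e^j-X^0)-(r+\rho_j)h^j]$. Solve for $h^j$, insert the result in the third line, and divide by $P_r$. This gives the exact identities

$$X^j=H_j(e^j-X^0),\qquad (1+E)X^0=-\frac A{P_r}\sqrt r\,\theta^*+\sum_jU_je^j. \tag{15}$$

**The transfer functions.** We have $E=(\sum_jV_j-B_r/P_r)-E'$, where $E':=\sum_jV_j(1-T_{r+\rho_j})$. By the two lemmas and (14),

$$\|E'\|_\infty\le\frac{\Gamma Q_1\nu}{\sqrt\mu}\le\frac{\eta^4}{(\Gamma Q_1)^3},\qquad \|E'\|_{3/2}\le\Gamma Q_1g(r)^{2/3}.$$

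The first inequality in (8) yields $\|E'\|_2^2\le\eta^2g(r)$. Using Lemma 2 and (8) again,

$$\|E\|_\infty\le2\eta,\quad \|E\|_2\le2\eta\sqrt{g(r)},\quad \|U_j\|_\infty\le Q,\quad \|U_j\|_2\le Q\sqrt{g(r)}. \tag{16}$$

Since $E$ is stable, $(1+E)^{-1}$ is causal and stable, and it is bounded by $2$. The lemmas also give

$$|H_j|+|U_j|\le\frac{Q}{(1+\Omega/\sqrt{\mu r})(1+\Omega/\sqrt\mu)}. \tag{17}$$

Indeed, $|H_j|\le\Gamma/(1+\Omega^2/(\mu r))$, while $|V_j|\le Q_1\min\{1,\nu\sqrt r/\Omega\}$ and $|T_{r+\rho_j}|\le\Gamma/(1+\Omega^2/(2\mu))$.

Split $X^j=Y^j+Z^j$, where

$$Y^0:=-(1+E)^{-1}\frac A{P_r}\sqrt r\,\theta^*,\qquad Y^j:=-H_jY^0\quad(j\ge1).$$

The $Y^j$ depend only on $\theta^*$. The two terms in (7) are orthogonal, so $[\![Y^j]\!]\le Q[\![\bar X]\!]$. By (15), each $Z^j$ is obtained from $e^1,\dots,e^J$ by strictly causal stable filters obeying a bound of the form (17). Define the finite number

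$$\zeta:=\max_{0\le j\le J}\Big\{[\![X^j]\!]+\mu^{-1/2}[\![(1-z^{-1})Z^j]\!]\Big\}.$$

**The multiplicative noise.** Let $\mathcal H$ be a causal stable filter that is diagonal in the eigenbasis, with entries $\mathcal H_i$. Put $\|\mathcal H\|_2^2=\sum_i\|\mathcal H_i\|_2^2$ and $\|\mathcal H\|_\infty=\max_i\|\mathcal H_i\|_\infty$. We claim that

$$[\![\mathcal He]\!]\le\sigma\|\mathcal H\|_2,\qquad [\![\mathcal H\chi^j]\!]\le Q\zeta\Big(\sqrt{\beta\tau}\,\|\mathcal H\|_2+\delta\|\mathcal H\|_\infty\Big). \tag{18}$$

The first bound holds because $e$ is white with covariance $\sigma^2I$.

For the second, let $\mathcal G_n$ be generated by $\mathcal F_n$ and the entire processes $v$ and $\theta^*$. By C1, condition C2 also holds with $\mathcal G$ in place of $\mathcal F$. The vector $\hat X_n:=Y_n^j+Z^j_{n-\tau+1}$ is $\mathcal G_{n-\tau}$-measurable, and

$$[\![X^j-\hat X]\!]\le(\tau-1)\sqrt\mu\,\zeta,\qquad [\![\hat X]\!]\le2\zeta .$$

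Write $\chi^j=\chi'+\chi''$, with

$$\chi_n':=\big(\tilde x_n\tilde x_n^{\mathrm T}-\mathbb E[\tilde x_n\tilde x_n^{\mathrm T}\mid\mathcal G_{n-\tau}]\big)\hat X_n .$$

Then $[\![\chi'']\!]\le2\psi\zeta+D(\tau-1)\sqrt\mu\,\zeta\le Q\delta\zeta$. By causality and Parseval's identity, $[\![\mathcal H\chi'']\!]\le\|\mathcal H\|_\infty[\![\chi'']\!]$.

Terms of $\chi'$ at distance $\tau$ or more are uncorrelated. By C2 and the Cauchy–Schwarz inequality, each coordinate of $\chi_n'$ has second moment at most $\beta\,\mathbb E|\hat X_n|^2$. Splitting each convolution into residue classes modulo $\tau$ gives $[\![\mathcal H\chi']\!]^2\le\beta\tau\|\mathcal H\|_2^2[\![\hat X]\!]^2$. This proves (18).

**Closing the loop.** By (17), the filters that produce $Z^j$ and $\mu^{-1/2}(1-z^{-1})Z^j$ have entries bounded by $Q/(1+\Omega/\sqrt{\mu r_i})$. Hence they satisfy $\|\mathcal H\|_\infty\le Q$ and $\|\mathcal H\|_2^2\le Q\nu s$. Now (18) gives

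$$\zeta\le Q\big([\![\bar X]\!]+\sigma\sqrt{\nu s}\big)+Q\big(\sqrt{\beta\tau\nu s}+\delta\big)\zeta .$$

For large $c_3$ the coefficient of $\zeta$ on the right is at most $1/2$, so

$$\zeta\le Q\big([\![\bar X]\!]+\sigma\sqrt{\nu s}\big). \tag{19}$$

Finally, (7) and (15) imply

$$(1+E)(X^0-\bar X)=E(e-\bar X)-\sum_jU_j(\chi^0+\chi^j).$$

By (16), (18) and (19),

$$[\![X^0-\bar X]\!]\le4\eta\big([\![\bar X]\!]+\sigma\sqrt{\bar g}\big)+Q\big(\sqrt{\beta\tau\bar g}+\delta\big)\big([\![\bar X]\!]+\sigma\sqrt{\nu s}\big).$$

By (12) and $\bar g\le M\nu s$, the last product is at most $Q\Lambda^{-1/2}([\![\bar X]\!]+\sigma\sqrt{\bar g})$. Taking $c_3$ so large that $Q\Lambda^{-1/2}\le\eta$ proves (13). □

## IV. Comparing the Bank with the Kalman Filter

We return to the drift model C3. Let $g$ and $P_r$ be given by (4) and (5), and put $B_r:=P_r-A$. The design (10) then requires only $J$ scalar spectral factorizations, performed in advance.

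**Lemma 3.** *Under C3, if $2d\nu\le1$, this family satisfies C4 with $M=e^{Cd}$.*

The proof is in Appendix C. The constant depends only on the order of the model, and not on the location of its poles and zeros.

**Theorem 3.** *Assume C0–C3 and (12), where $q=e^{Cd}\eta^{-1}\log_2\kappa$. Then, for every horizon $N$, the bank (11) satisfies*

$$\mathcal E_N(\theta)\le(1+10\eta)^2\,\mathcal E^*. \tag{20}$$

*Its memory and its number of operations per sample are*

$$O\Big(p\,\log\kappa\,(d+\log\kappa)\Big(d+\log\frac{\log_2\kappa}{\eta}\Big)\Big).$$

*For Gaussian noises, no estimator, including the Kalman filter, has limiting error below $\mathcal E^*$.*

*Proof.* Condition (12) implies $2d\nu\le1$, so Lemma 3 and Theorem 2 apply. By (7), a coordinate of $\bar X$ equals $-\sqrt r(G/P_r)w+(B_r/P_r)e$. Since $B_r/P_r=1-A/P_r$ is strictly proper, (5) bounds its variance at every time by

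$$r\|G/P_r\|_2^2+\sigma^2\big(\|A/P_r\|_2^2-1\big)=\sigma^2\big(e^{g(r)}-1\big).$$

Thus $\mathcal E_N(\bar\theta)\le\mathcal E^*$. Also $\sigma^2\bar g\le\mathcal E^*$, and (20) follows from (13). The cost follows from the values of $J$ and $m$. The last statement is Theorem 1. □

**Random walk.** Here $A=z-1$, $G=\varepsilon$ and $\nu=\varepsilon/\sigma$. Equation (5) gives $2\sinh(g(r)/2)=\nu\sqrt r$, so

$$\mathcal E^*=(1+O(\nu))\,\varepsilon\sigma\operatorname{tr}R^{1/2}.$$

Suppose that the regressors are independent Gaussian and $\operatorname{tr}R^{1/2}\ge1$. Then (12) only asks that the optimal misadjustment $\mathcal E^*/\sigma^2$ be below a fixed power of $\eta/\log_2\kappa$. There is no other restriction on the dimension.

**Integrated random walks.** For $A=(z-1)^d$ and $G=\sigma\varepsilon^d$ we can take $\nu=\varepsilon\kappa^{(d-1)/(2d)}$, and $g(r)$ is of order $\varepsilon r^{1/(2d)}$. For fixed $R$, the ratio $\bar g/(\nu s)$ stays bounded away from zero as $\varepsilon\to0$. Hence Theorem 3 applies to every bounded $\phi$-mixing regressor process satisfying C0, once $\varepsilon$ is small enough.

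A known positive definite drift covariance $\Sigma$ in place of $I$ is handled by using $\Sigma^{1/2}x_n$, suitably scaled, as the regressor. This costs one such multiplication per sample.

**A single filter.** Consider any time-invariant method with scalar coefficients that forms only one error signal:

$$\theta'=K(z)\big[x(y-x^{\mathrm T}\theta')\big],\qquad \theta=F(z)\theta'. \tag{21}$$

Here $K$ and $F$ are arbitrary real rational functions such that $K$ and $FK$ are strictly proper. This class contains the heavy-ball and Nesterov methods, any number of momentum terms, and exponential averaging of the iterates.

**Theorem 4.** *Let $p=\sigma=1$, $x_n=\pm\sqrt r$ and $(z-1)^2\theta^*=\varepsilon^2w$, with $0<\varepsilon\le1$ and Gaussian noises satisfying C1. Suppose that $1+rK$ has no zeros in $|z|\ge1$ for any $r\in[\kappa^{-1},1]$. Then, for some $r$ in this interval, the method (21) has*

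$$\lim_{N\to\infty}\mathcal E_N(\theta)\ge C^{-1}\kappa^{1/16}\,\mathcal E^*.$$

The proof is in Appendix D. For small $\varepsilon$, one and the same bank satisfies (20) on all these instances.

## V. Conclusions

A polylogarithmic bank of LMS filters with momentum reproduces a broad class of matrix-gain algorithms without estimating or storing the covariance matrix. In particular, it attains the Kalman tracking error at near-linear cost for slow ARIMA drifts of any order, also with dependent regressors.

Like the Kalman filter, the design uses the drift model and the noise level. The exponents $c_1,c_2,c_3$ produced by our proof are large, and we have not tried to make them practical. We also do not claim that the slowness condition (12) is necessary.

## Appendix A: Proof of Lemma 1

Put $\lambda_l=1-\gamma_l$, so that $\sqrt\mu\le\lambda_m<2\sqrt\mu<1$. For $z=e^{i\varphi}$ we have $K=-\mu\Phi/\Omega^2$, where

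$$\Phi=\sum_{l=0}^m\frac{z-1}{z-\gamma_l},\qquad \frac{z-1}{z-\gamma_l}=\frac{(1+\gamma_l)\Omega^2/2+i\lambda_l\sin\varphi}{\lambda_l^2+\gamma_l\Omega^2}.$$

For $0<\varphi<\pi$ all terms lie in the open first quadrant and have modulus at most $2$. Therefore

$$\frac{\Omega}{\lambda_0+\Omega}\le|\Phi|\le2(m+1). \tag{22}$$

Consider the monic polynomial $(1+aK)(z-1)\prod_l(z-\gamma_l)$ for $0<a\le2$. It has no zero on the unit circle: $K$ is nonreal there except at $\pm1$, it has a simple pole at $1$, and $|aK(-1)|\le(m+1)\mu<1$. For small $a$ one zero is $1-a\mu\sum_l\lambda_l^{-1}+O(a^2)$, and the others are near the $\gamma_l$. By continuity, all zeros lie in $|z|<1$ for $0<a\le2$. This proves stability.

We next show that

$$1+|aK|\le Cm^{3/2}\,|1+aK|. \tag{23}$$

This is clear if $|aK|\le1/2$. Otherwise (22) gives $\Omega^2\le8(m+1)\mu\le1$. By symmetry take $\varphi>0$, so that $\sin\varphi\ge\Omega/2$. Let $\alpha=\arg\Phi$.

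If $\Omega\le\lambda_0$, the imaginary part of each term is at least half its real part, so $\tan\alpha\ge1/2$. If $\Omega>\lambda_0$, take the largest $l$ with $\lambda_l\le\Omega$. Then $\Omega/\lambda_l\le\sqrt{8(m+1)}$ and $\operatorname{Im}\Phi\ge\lambda_l/(4\Omega)$. In both cases $\sin\alpha\ge C^{-1}m^{-3/2}$. The elementary inequality $|1-te^{i\alpha}|\ge(1+t)\sin(\alpha/2)$, for $t\ge0$, now gives (23).

With $y=\Omega/\sqrt{\mu a}$, (22) and $\lambda_0\le\sqrt{\mu a}$ yield

$$\frac1{y+y^2}\le|aK|\le\frac{2(m+1)}{y^2}.$$

Together with (23), this proves both bounds. □

## Appendix B: Proof of Lemma 2

Consider the product and its partial fraction expansion

$$\Pi(\rho):=\prod_{j=1}^J\frac{\rho-\rho_j}{\rho+\rho_j}=1+\sum_{j=1}^J\frac{\pi_j}{\rho+\rho_j}.$$

Every $r\in[\rho_J,1]$ is within a factor $2$ of at least $k$ nodes, so $|\Pi(r)|\le3^{-k}$. Since $\int_0^\infty\log\coth t\,dt=\pi^2/8$,

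$$|\pi_j|=2\rho_j\prod_{i\ne j}\coth\frac{|i-j|\log2}{2k}\le2\rho_je^{8k}.$$

We integrate over the boundary of the half-annulus $\{\operatorname{Re}\rho>0,\ \rho_J/(4k)<|\rho|<4k\}$. On its straight parts $|\Pi|=1$. On the outer arc $\sum_j\rho_j/|\rho|\le1/2$, and on the inner arc $\sum_j|\rho|/\rho_j\le1/2$. Hence $|\Pi|\ge1/4$ on the whole contour. Moreover, $|\rho\pm t|\ge(|\rho|+t)/2$ there for $t\in[\rho_J,1]$, and

$$\ell:=\oint\frac{|d\rho|}{|\rho|}\le C\log(k\kappa).$$

Define

$$\tilde F_j:=-\frac{\pi_j}{2\pi i}\oint\frac{B_\rho\,d\rho}{\rho\,\Pi(\rho)(\rho+\rho_j)}. \tag{24}$$

We have

$$\frac{\Pi(\rho)-\Pi(r)}{\rho-r}=-\sum_j\frac{\pi_j}{(\rho+\rho_j)(r+\rho_j)}.$$

Thus Cauchy's formula gives, for $r\in[\rho_J,1]$,

$$B_r-\sum_j\frac r{r+\rho_j}\tilde F_j=\frac{r\,\Pi(r)}{2\pi i}\oint\frac{B_\rho\,d\rho}{\rho\,\Pi(\rho)(\rho-r)}. \tag{25}$$

The right side vanishes at the nodes, so $\tilde F_j=F_j$ by (10).

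Now let $r\in[\kappa^{-1},1]$. Divide (24) and (25) by $P_r$ and apply (9). Using $\rho_j(r+|\rho|)\le(r+\rho_j)(|\rho|+\rho_j)$, we obtain

$$\Big\|\frac{B_r}{P_r}-\sum_jV_j\Big\|_{(r)}\le2M\ell\,3^{-k},\qquad \|V_j\|_{(r)}\le3M\ell\,e^{8k}.$$

For a large absolute $c_1$ the first bound is at most $\eta$. We then take $Q_1=3JM\ell e^{8k}\le q^C$. □

## Appendix C: Proof of Lemma 3

For $u\in L^2$ let $[u]_+=\sum_{i\ge1}u_iz^{-i}$ be the strictly causal part of its Fourier series. We use two known facts.

**(a)** If $[u]_+$ is rational of degree at most $d$, then $\|[u]_+\|_\infty\le2d\|u\|_\infty$, cf. [18]. Indeed, the Hankel matrix $(u_{i+j-1})$ has rank at most $d$ and norm at most $\|u\|_\infty$. Its trace norm bounds the absolute sum of its diagonal and that of its first superdiagonal. Together these contain all the $u_i$.

**(b)** By Kolmogorov's theorem [19], the set $\{|[u]_+|>t\}$ has measure at most $C\|u\|_1/t$. Consequently $\|\min\{2,|[u]_+|\}\|_b^b\le C\|u\|_1$ for $b=3/2$ and $b=6$.

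**Analytic continuation.** For $\rho\notin(-\infty,0]$, the Laurent polynomial

$$S_\rho(z):=A(z)A(1/z)+\rho\,G(z)G(1/z)/\sigma^2$$

avoids $(-\infty,0]$ on the unit circle. Put $O_\rho:=\exp[\log S_\rho]_+$. By symmetry, $S_\rho(z)$ is a nonzero constant times $O_\rho(z)O_\rho(1/z)$. Dividing by $O_\rho(1/z)$ shows that $O_\rho$ contains no power below $z^{-d}$.

Hence $P_\rho:=z^dO_\rho$ is a monic polynomial with zeros in $|z|<1$. It is analytic in $\rho$ and extends (5). Moreover,

$$\frac{P_\rho}{A}=\exp[\log(1+\rho f)]_+,\qquad \frac{\rho\,\partial_\rho P_\rho}{P_\rho}=[\vartheta_\rho]_+,\qquad \vartheta_\rho:=\frac{\rho f}{1+\rho f}. \tag{26}$$

From now on $\operatorname{Re}\rho\ge0$. As $\rho\to0$, we have $\log(1+\rho f)\to0$ in $L^2$, and thus $P_\rho\to A$.

**Bounds on the derivative.** Let

$$\omega(t):=\nu\kappa^{-1/2}\max\{(\kappa t)^{1/2},(\kappa t)^{1/(2d)}\}.$$

Then $\int_0^t\omega(t')\,dt'/t'\le2d\,\omega(t)$. By (3),

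$$|\vartheta_\rho|\le\min\{1,|\rho|f\}\le\min\{1,\omega(|\rho|)^2/\Omega^2\}.$$

In particular $\|\vartheta_t\|_1\le\omega(t)$. Therefore, for $r\in[\kappa^{-1},1]$,

$$g(r)=\int_0^r\|\vartheta_t\|_1\frac{dt}t\le2d\nu\sqrt r\le1 .$$

By (26), $[\vartheta_\rho]_+$ is rational of degree at most $d$. The same holds for $[(z-1)\vartheta_\rho]_+$, which differs from $(z-1)[\vartheta_\rho]_+$ by a constant. That constant can be read off at $z=1$. So (a) gives

$$\|[\vartheta_\rho]_+\|_\infty\le2d,\qquad \|(z-1)[\vartheta_\rho]_+\|_\infty\le4d\,\omega(|\rho|). \tag{27}$$

Integrating (26) along the arc from $|\rho|$ to $\rho$ gives $|P_\rho|\le e^{\pi d}|P_{|\rho|}|$ on the unit circle. Combining this with (5) and $g(r)\le1$, we get, for every $\rho'$ on the segment $(0,\rho]$,

$$\frac{\max\{|A|,|P_{\rho'}|\}}{|P_r|}\le e^{\pi d+1}\Theta,\qquad \Theta:=\Big(1+\frac{|\rho|}r\vartheta_r\Big)^{1/2}. \tag{28}$$

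**The three norms.** Let $V:=B_\rho/P_r=(P_\rho-A)/P_r$ and $L:=1+|\rho|/r$. Since $\Theta\le\sqrt L$, (28) gives $\|V\|_\infty\le2e^{\pi d+1}\sqrt L$.

Next, $P_\rho-A=\int_0^\rho P_{\rho'}[\vartheta_{\rho'}]_+\,d\rho'/\rho'$. By (27), (28) and $\omega(|\rho|)\le\nu\sqrt{rL}$,

$$\|(z-1)V\|_\infty\le8d^2e^{\pi d+1}L\,\nu\sqrt r .$$

Finally, put $u:=\min\{2,|[\log(1+\rho f)]_+|\}$. For complex $t$ we have $|e^t-1|\le\min\{2,|t|\}\max\{1,|e^t|\}$. Hence (26) and (28) give $|V|\le e^{\pi d+1}\Theta u$. Since $g$ is increasing and concave,

$$\|\log(1+\rho f)\|_1\le\sqrt2\,g(|\rho|)\le\sqrt2\,Lg(r).$$

Also $\|\vartheta_r\|_1\le g(r)$. Hölder's inequality and (b) now yield

$$\|\Theta u\|_{3/2}\le\|u\|_{3/2}+\sqrt L\,\|\vartheta_r\|_1^{1/2}\|u\|_6\le C\,(Lg(r))^{2/3}.$$

The three estimates prove (9) with $M=e^{Cd}$. □

## Appendix D: Proof of Theorem 4

The argument uses the conformal map of gain-margin theory [20]. Since $x_n^2=r$, the recursion equals its averaged version. With $W_r:=rFK/(1+rK)$, the limiting error is

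$$\|W_r\|_2^2+r\varepsilon^4\big\|(1-W_r)/(z-1)^2\big\|_2^2,$$

where an unstable transfer function is given infinite norm. By (4), $\mathcal E^*\le C\varepsilon r^{1/4}$. Suppose that the limiting error is at most $L\varepsilon r^{1/4}$ for all $r\in[\kappa^{-1},1]$, with $L\ge1$. In view of Theorem 1, it suffices to prove $\kappa\le CL^{16}$.

A stable strictly proper function $U$ satisfies $|U(z)|^2\le\|U\|_2^2/(z-1)$ for real $z>1$. Thus, at $z=1+\varepsilon t$,

$$|W_r|^2\le Lr^{1/4}/t,\qquad |1-W_r|^2\le Lt^3r^{-3/4}.$$

Put $r_-=c_0(t/L)^4$ and $r_+=t^4L^{4/3}/c_0$, with $c_0=10^{-16}$. We have $\kappa^{-1}\le r_-$ and $2r_+\le1$ precisely when

$$t_1:=L(c_0\kappa)^{-1/4}\le t\le(c_0/2)^{1/4}L^{-1/3}=:t_2 .$$

If $t_2\le t_1$, the claim already follows. Otherwise, for $t\in[t_1,t_2]$, each of $|W_{r_-}|$, $|1-W_{r_+}|$ and $|1-W_{2r_+}|$ is at most $0.01$.

Except at finitely many $t$, we have $1/W_r=F^{-1}(1+1/(rK))$, which is affine in $1/r$. The bounds at $r_+$ and $2r_+$ give $|F^{-1}-1|\le0.04$ and $|1/K|\le r_+$. The bound at $r_-$ then gives $|1/K|\ge r_-$. Stability excludes $1/K\in[-1,-\kappa^{-1}]$, so

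$$r_-\le1/K\le r_+ .$$

Stability also implies that

$$\Psi:=\Big(\frac{1+K/\kappa}{1+K}\Big)^{1/2}$$

is analytic with positive real part on $|z|>1$, including infinity. By the preceding bounds and continuity, $r_-/2\le\Psi(1+\varepsilon t)^2\le2r_+$ on $[t_1,t_2]$.

Harnack's inequality gives $\Psi(1+\varepsilon t_2)\le(t_2/t_1)\Psi(1+\varepsilon t_1)$. Hence $(t_2/t_1)^2\le CL^{16/3}$. Since $t_2/t_1$ is a constant times $\kappa^{1/4}L^{-4/3}$, we obtain $\kappa^{1/2}\le CL^8$. □
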